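# Identifiability Analysis of Linear ODE Systems with Arbitrarily Structured Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Ordinary Differential Equation (ODE) supports causal conclusions only if the observations determine its parameters. Wang et al. (2024) characterized identifiability from one trajectory when the hidden confounders follow a Directed Acyclic Graph (DAG). That assumption makes every confounder a polynomial in time, so it excludes both exponential decay and oscillation. We remove it.

We first give a necessary and sufficient condition under any constraint on the latent spectrum, which contains the latent DAG theorem as a special case. We then impose no constraint on the latent system and assume that every observable variable has a self-loop. For every latent system, of any dimension, and almost all parameters of the observable part, one trajectory determines the causal graph of the observable variables. No knowledge of the graph or of the number of confounders is needed. For the coefficients we prove a necessary and sufficient graphical condition, which also gives the exact amount by which the latent dimension may be overestimated. The results extend to finitely many equally spaced observations.

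## 1 Introduction

Linear ODEs are a basic model of causal mechanisms that act over time [13]. Before a fitted system is used to predict an intervention, one needs to know that no other system explains the same data. This is well understood when all variables are measured [14, 16, 20], but measured variables are often driven by unmeasured ones.

We study the system

$$
\begin{bmatrix}\dot x(t)\\ \dot z(t)\end{bmatrix}
=\begin{bmatrix}A&B\\0&G\end{bmatrix}
\begin{bmatrix}x(t)\\ z(t)\end{bmatrix},
\qquad
\begin{bmatrix}x(0)\\ z(0)\end{bmatrix}=\begin{bmatrix}x_0\\ z_0\end{bmatrix},
\tag{1}
$$

where $x(t)\in\mathbb R^d$ is observable and $z(t)\in\mathbb R^p$ is latent. Its parameter is $\eta=(x_0,z_0,A,B,G)$, and its *trajectory* is the observable part $x(\cdot\,;\eta)$ of the solution.

Wang et al. [19] found a necessary and sufficient identifiability condition for (1) when the latent variables follow a DAG. Then $G$ is nilpotent and $z(t)$ is a polynomial. Even a single confounder with $\dot z=-z$ lies outside that theory.

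We allow latent cycles, self-loops, repeated eigenvalues and arbitrarily large $p$, in two settings.

1. **A constraint on the latent spectrum.** The characteristic polynomial of $G$ belongs to a given set. Theorem 3.2 characterizes identifiability at every parameter value. For the set $\{s^p\}$ it is the main theorem of [19].
2. **No constraint on the latent system.** This setting contains our main results, which hold for almost all $(x_0,A)$ when the observable variables have self-loops. Theorem 4.1 shows that the observable causal graph is identifiable. Theorem 4.2 decides exactly when $A$ is identifiable, given any set of excluded edges and any upper bound on the latent dimension. Theorem 4.5 treats individual coefficients.

For example, a directed cycle of three observable variables with self-loops is identified from one trajectory, coefficients included, under any number of confounders, provided that the model is fitted with the fewest latent variables.

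## 2 Background

### 2.1 Causal interpretation of the ODE system

A nonzero entry $A_{ij}$ represents an edge $j\to i$, and $A_{ii}\ne0$ represents a self-loop. The latent variables affect $x$ only through the *latent input*

$$u(t)=Be^{Gt}z_0=\dot x(t)-Ax(t).$$

The triple $(x_0,A,u)$ therefore determines the outcome of an intervention on the observable variables.

Dropping the latent DAG assumption creates a new ambiguity. Take $x_0=(2,2)^\top$, $B=(1,2)^\top$, and any one of

$$
(A,G,z_0)=\left(\begin{bmatrix}-1&0\\0&-2\end{bmatrix},0,1\right),\quad
\left(\begin{bmatrix}0&0\\2&-2\end{bmatrix},-1,-1\right),\quad
\left(\begin{bmatrix}-1&1\\0&0\end{bmatrix},-2,-1\right).
\tag{2}
$$

All three produce $x(t)=(1+e^{-t},\,1+e^{-2t})^\top$. The first has no edge between $x_1$ and $x_2$, the second has $1\to2$, and the third has $2\to1$. They differ in which of the exponents $0,-1,-2$ is attributed to the confounder. Our task is to control such exchanges.

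### 2.2 Identifiability analysis under the latent DAG assumption

**Theorem 2.1** (Wang et al. [19, Theorem 4.1]). *Suppose that the true and all competing latent structures are DAGs. The trajectory determines $(x_0,A,Bz_0,\dots,BG^{p-1}z_0)$ if and only if:*

- **B1:** *$\gamma,A\gamma,\dots,A^{d-1}\gamma$ are linearly independent, where $\gamma=A^px_0+\sum_{j=0}^{p-1}A^{p-1-j}BG^jz_0$.*

The first system in (2) satisfies **B1**. Hence **B1** is insufficient once competing systems may have a latent self-loop.

We write $\partial=d/dt$ and $[d]=\{1,\dots,d\}$, and $\chi_G$ denotes the characteristic polynomial of $G$. For a vector-valued exponential polynomial $f$, let $m_f$ be the monic polynomial of least degree with $m_f(\partial)f=0$. It is real when $f$ is real. Since $u=\dot x-Ax$, and since $m_u(\partial)x$ solves $\dot y=Ay$,

$$m_u\mid\chi_G,\qquad m_u\mid m_x,\qquad m_x\mid\chi_Am_u. \tag{3}$$

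We call $r=\deg m_u\le p$ the *effective latent dimension*. For a directed graph $E$ on $[d]$, let $\mathbb R^E$ be the space of matrices with $A_{ij}=0$ whenever $j\to i$ is not an edge of $E$.

## 3 Identifiability analysis under a constraint on the latent spectrum

**Definition 3.1.** Let $E$ be a graph of allowed edges, and let $\mathcal Q$ be a set of real monic polynomials of degree $p$. A parameter $\eta$ is *admissible* if $A\in\mathbb R^E$ and $\chi_G\in\mathcal Q$. For admissible $\eta$, let $\mathcal S$ be the set of matrices $A'$ that occur in an admissible $\eta'$ with the same trajectory. The system is *$\eta$-identifiable* if $\mathcal S=\{A\}$.

In that case the trajectory also determines $x_0$, $u$, and all products $BG^jz_0=u^{(j)}(0)$. A change of latent basis makes any nilpotent matrix strictly upper triangular. Thus a complete $E$ together with $\mathcal Q=\{s^p\}$ gives the notion used in Theorem 2.1.

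**Lemma 3.1.** *A matrix $A'\in\mathbb R^E$ belongs to $\mathcal S$ if and only if $q(\partial)(\dot x-A'x)=0$ for some $q\in\mathcal Q$.*

For $q\in\mathcal Q$, put

$$g_q=\gcd(m_x,q),\qquad n_q=\deg m_x-\deg g_q,\qquad y_q=g_q(\partial)x.$$

**Theorem 3.2.** *Let $E$ be complete, with self-loops, and let $\mathcal Q$ be arbitrary. For admissible $\eta$, the system (1) is $\eta$-identifiable if and only if both conditions below hold.*

- **F1:** *$\gamma,A\gamma,\dots,A^{d-1}\gamma$ are linearly independent, where $\gamma=(\chi_G(\partial)x)(0)$.*
- **F2:** *For each $q\in\mathcal Q$ with $g_q\ne g_{\chi_G}$, the vectors $y_q(0),\dot y_q(0),\dots,y_q^{(n_q-1)}(0)$ are linearly dependent.*

Appendix B.1 contains the proofs for this section. An empty family counts as independent. Condition **F1** excludes competitors with the true latent spectrum, and **F2** excludes exchanges of exponents. Since $m_x$ has finitely many monic divisors, **F2** consists of finitely many rank conditions.

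**Corollary 3.3.** *Let $E$ be complete.*

1. *If $\mathcal Q=\{\chi_G\}$, identifiability is equivalent to **F1**. For $\chi_G=s^p$, this is Theorem 2.1.*
2. *If no polynomial in $\mathcal Q$ vanishes at an eigenvalue of $A$, identifiability is equivalent to **F1**.*
3. *Let $\mathcal Q$ consist of the polynomials whose roots sum to zero. For every $(z_0,B,G)$ with $\operatorname{tr}G=0$ and $r=p$, the system is identifiable for almost all $(x_0,A)$.*

Part 3 applies to unknown latent graphs with arbitrary cycles, as long as they have no self-loops.

## 4 Identifiability analysis with an unconstrained latent system

Unless stated otherwise, $\mathcal Q$ is now the set of all real monic polynomials of degree $p$. The true triple $(z_0,B,G)$ is fixed and arbitrary. The true matrix $A$ lies in $\mathbb R^D$, where $D$ may contain cycles and satisfies one assumption.

> **Observable self-loops:** $D$ contains $i\to i$ for every $i\in[d]$.

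This holds, for instance, when each measured quantity decays at its own rate. "Almost all" refers to Lebesgue measure on the pairs $(x_0,A)\in\mathbb R^d\times\mathbb R^D$. Competing parameters are never required to be generic.

### 4.1 Identifiability of the causal graph from a single whole trajectory

Among all systems of the form (1) that produce the trajectory, with no restriction on their edges, consider those with the fewest latent variables. Let $\mathcal S_{\min}$ be the set of their matrices $A'$. It depends only on the trajectory.

**Theorem 4.1.** *For every $(z_0,B,G)$ and almost all $(x_0,A)$:*

1. *The fewest latent variables that can produce the trajectory is $r=\deg m_x-d$.*
2. *The set $\mathcal S_{\min}$ contains $A$ and has at most $\binom{d+r}{d}$ elements.*
3. *For $i\ne j$, the edge $j\to i$ belongs to $D$ if and only if $A'_{ij}\ne0$ for every $A'\in\mathcal S_{\min}$.*

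*In particular, the trajectory determines $D$.*

The proof is in Appendix B.4. By part 3, exchanging exponents can add edges between distinct variables but cannot remove one. The true graph is therefore the sparsest graph in $\mathcal S_{\min}$, ignoring self-loops. In (2), the three displayed matrices form $\mathcal S_{\min}$, and this rule selects the first.

### 4.2 Identifiability condition from a single whole trajectory

We now ask when the coefficients are determined. Let $E\supseteq D$ be any graph of allowed edges. Theorem 4.1 permits the choice $E=D$ even when $D$ is not known in advance.

**Definition 4.1.** The system is *generically identifiable* if it is $\eta$-identifiable for almost all $(x_0,A)$.

Three quantities enter the condition.

**Surplus dimension.** Put $k=p-r$. Unused latent variables can be added to any system, so $p$ may be any upper bound on the latent dimension.

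**Points of entry.** Let $\mu$ range over the distinct roots of $m_u$, with multiplicities $r_\mu$. There is a unique expansion

$$
u(t)=\sum_\mu e^{\mu t}\sum_{a=1}^{r_\mu}b_{\mu,a}\frac{t^{r_\mu-a}}{(r_\mu-a)!},
\qquad b_{\mu,a}\in\mathbb C^d,\quad b_{\mu,1}\ne0. \tag{4}
$$

Put $C_\mu=\operatorname{supp}b_{\mu,1}$. For a simple root, this is the set of equations that the mode $e^{\mu t}$ enters directly.

**Excluded ancestors.** For $U\subseteq[d]$, let $\operatorname{an}(U)$ and $\operatorname{de}(U)$ be its ancestors and descendants in $D$, both including $U$. Put

$$J_i=\{j: j\to i\text{ is not in }E\},\qquad \kappa(i,U)=|\operatorname{an}(U)\cap J_i|,$$

and abbreviate $\kappa(i,\{j\})$ to $\kappa(i,j)$.

**Theorem 4.2.** *For every $(z_0,B,G)$, the system (1) is generically identifiable if and only if both conditions below hold.*

- **K1:** *$\kappa(i,j)\ge k$ for every edge $j\to i$ of $E$, including self-loops.*
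- **K2:** *For every root $\mu$ of $m_u$ and every $U\subseteq\operatorname{de}(C_\mu)$, with $|U|=1$ if $\mu$ is real and $|U|=2$ otherwise, some $i\in C_\mu$ satisfies $\kappa(i,U)\ge k+1$.*

*If either condition fails, the system is unidentifiable for almost all $(x_0,A)$ such that $A$ has real spectrum. This is a set of positive measure.*

The proof is in Appendix B.5. Condition **K1** prevents the surplus latent variables from absorbing modes of $A$. Condition **K2** prevents a latent mode from being moved into $A$. Given $k$ and the sets $C_\mu$, both can be checked in polynomial time, although a competitor may exchange any number of modes at once.

The main step is Lemma B.2. It shows that the generic ranks of submatrices of the left eigenvector matrix are given by bipartite matchings, although its entries are algebraically dependent. An augmenting-path argument then reduces simultaneous exchanges to the exchange of one real mode or one conjugate pair.

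**Corollary 4.3.**

1. *If $k=0$ and every $j$ has an ancestor in $J_j$, the system is generically identifiable, whatever the latent system.*
2. *Let $D$ be strongly connected with $d\ge2$, and let $\delta_i$ be the in-degree of $i$ in $E$, counting the self-loop. Generic identifiability holds if and only if*
$$k\le d-\max_i\delta_i\qquad\text{and}\qquad k<d-\min_{i\in C_\mu}\delta_i\ \text{ for every }\mu.$$
3. *Let $E$ be complete, let $D$ be strongly connected with in-degrees at most $\delta$, and let $k<d-2\delta$. For almost all $(x_0,A)$, the only matrix in $\mathcal S$ with at most $\delta$ nonzero entries per row is $A$.*

When the latent weights are generic too, the condition can be read from the full graph. For a latent node $\ell$, let $C(\ell)$ be the set of observable nodes reached from $\ell$ by a directed path whose other nodes are all latent.

**Corollary 4.4.** *Fix a graph for (1) on all $d+p$ variables, in which every node has a self-loop and every $C(\ell)$ is nonempty. The system is $\eta$-identifiable for almost all weights and initial states if and only if, for every $\ell$ and every $j\in C(\ell)$, some $i\in C(\ell)$ has $\kappa(i,j)\ge1$.*

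The competing $B'$ and $G'$ remain unrestricted here. Both corollaries are proved in Appendix B.6.

### 4.3 Identifiability condition for a single coefficient

**Theorem 4.5.** *Fix any $(z_0,B,G)$ and any edge $j\to i$ of $E$.*

1. *If $\kappa(i,j)>k$, then for almost all $(x_0,A)$, every $A'\in\mathcal S$ has $A'_{ij}=A_{ij}$.*
2. *If $\kappa(i,j)<k$, then for almost all $(x_0,A)$ such that $A$ has real spectrum, $A'_{ij}$ takes every real value on $\mathcal S$.*

The proof is in Appendix B.7. An ancestor of $j$ that is excluded from equation $i$ plays the role of an instrument, and $k+1$ of them suffice. Unlike classical instruments, they may be driven by the same confounders as $x_i$ and may be descendants of $x_i$.

### 4.4 Identifiability condition from discrete observations

Let $t_j=t_1+(j-1)\Delta$ with $t_1\ge0$ and $\Delta>0$. Call a trajectory *$\Delta$-band-limited* if every root $\lambda$ of $m_x$ satisfies $|\operatorname{Im}\lambda|<\pi/\Delta$. This holds whenever the eigenvalues of $A$ and $G$ lie in that strip, as they do in the discrete results of [19].

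**Theorem 4.6.** *Let $E$ and $\mathcal Q$ be arbitrary, with no self-loop assumption. Let $\eta,\eta'$ be admissible with $\Delta$-band-limited trajectories. If these agree at $t_1,\dots,t_n$ and*

$$n\ge p+1+\max_{q\in\mathcal Q}n_q,$$

*then they are identical. The value $n=d+2p+1$ always suffices, and $n=d+p+1$ suffices if $\mathcal Q=\{\chi_G\}$.*

The proof is in Appendix B.8. Within the band-limited class, the samples therefore leave exactly the same set $\mathcal S$ as the whole trajectory, so the preceding conditions apply unchanged. For a latent DAG, the count $d+p+1$ agrees with [19, Theorem 4.2].

## 5 Examples

In the first two examples $E=D$, and all self-loops are present.

**A chain.** Let $D$ be $1\to2\to3$ and let $k=0$. Then

$$[\kappa(i,j)]_{i,j}=\begin{bmatrix}0&1&2\\0&0&1\\1&1&1\end{bmatrix}.$$

A real root satisfies **K2** exactly when $3\in C_\mu$, and a non-real root always satisfies it. Thus one decaying confounder of $x_1$ and $x_2$ alone destroys identifiability. Any number of modes entering all three equations does not.

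**A cycle.** Let $D$ be a directed cycle on $d\ge3$ nodes, and let $u\ne0$. Every $\delta_i$ equals $2$. By Corollary 4.3, generic identifiability holds exactly when $p\le r+d-3$.

**One excluded edge.** Let $D$ be strongly connected, $d\ge2$ and $k=0$. Suppose $u\neq0$ and every $C_\mu=[d]$. Then generic identifiability holds exactly when $E$ is not complete. One known zero of $A$ resolves all exchanges, however large $r$ is.

**The self-loop assumption.** Take $1\to3\leftarrow2$ with no self-loops and no confounders. Then $x_1$ and $x_2$ are constant, and the data determine only $A_{31}x_1+A_{32}x_2$. So Theorems 4.1 and 4.2 fail if the assumption is simply deleted.

## 6 Related work

**Identifiability analysis of linear ODE systems.** Stanhope et al. [16] and Qiu et al. [14] treat fully observed trajectories, and Wang et al. [20] treat discrete observations. Later work covers sparse systems [2], systems with control inputs [18], and partially sampled families of trajectories [9]. The closest work is Wang et al. [19], from which we take the model and the target of identification. Their results for polynomial, exponential and trigonometric confounders all fix the latent exponents in advance, so exchanges such as (2) do not arise. The recurrence argument for Theorem 4.6 is of the kind used in partial realization theory [17].

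**Stochastic dynamics with hidden variables.** For vector autoregressions with $p\le d$ and no influence of observed on hidden variables, Geiger et al. [8] show that the covariances generically determine the observed block up to $\binom{2d}{d}$ possibilities. The count in Theorem 4.1(2) is a deterministic counterpart of that result. Our contribution is to recover the graph from this list and to decide when it reduces to one matrix, also in the presence of surplus latent variables. Jalali and Sanghavi [11] use a sparse plus low-rank decomposition, which needs few latent series. Garcez Vicente and Salehkaleybar [7] identify drift coefficients from a stationary covariance, using root instruments that are uncorrelated with the hidden parents of the outcome. These approaches rely on process noise, which (1) lacks.

**Exchange arguments and generic ranks.** Exchanging observed and latent columns of a mixing matrix is an established idea for static linear non-Gaussian models [15, 12]. Sparsest representations and equivalence classes of those models are studied in [1, 3]. Edmonds [4] relates rank to matchings for matrices of independent indeterminates, and Emmrich [5] obtains nonvanishing minors of eigenvector matrices from Galois groups. Lemma B.2 handles eigenvectors with structural zeros, coupled to a fixed latent input, by a different argument.

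## 7 Conclusion

The latent DAG assumption is not needed for identifying linear ODE systems with hidden confounders. Under any spectral constraint, **F1** and **F2** characterize identifiability. With no latent constraint and with observable self-loops, one trajectory generically determines the observable graph, and **K1** and **K2** characterize when it determines the coefficients.

As in [19], observations are exact and there are no edges from observable to latent variables. We do not study estimation from noisy data. For a single coefficient, Theorem 4.5 leaves the boundary case $\kappa(i,j)=k$ open, whereas Theorem 4.2 is complete for the whole matrix.

## Appendix A. Summary of identifiability conditions

The last three rows assume observable self-loops and hold for almost all $(x_0,A)$.

| Latent constraint | Target | Condition | Result | Necessary |
|---|---|---|---|---|
| DAG | $A$ | B1 | Theorem 2.1, from [19] | Yes |
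| Any spectral constraint | $A$ | F1, F2 | Theorem 3.2 | Yes |
| None | $D$ | None | Theorem 4.1 | Not applicable |
| Dimension at most $p$ | $A$ | K1, K2 | Theorem 4.2 | Yes |
| Dimension at most $p$ | $A_{ij}$ | $\kappa(i,j)>k$ | Theorem 4.5 | $\kappa(i,j)\ge k$ is necessary |

## Appendix B. Detailed proofs

We use Hall's theorem [10]: a set of rows in a bipartite graph can be matched to distinct adjacent columns if and only if each of its subsets $Z$ has at least $|Z|$ neighbours.

### B.1 Proofs for Section 3

**Proof of Lemma 3.1.** If $\eta'$ produces $x$, then $\dot x-A'x=B'e^{G't}z_0'$. This is annihilated by $\chi_{G'}(\partial)$, by the Cayley–Hamilton theorem.

Conversely, suppose $q(\partial)(\dot x-A'x)=0$. Let the entries of $z'(t)$ be a basis of the $p$-dimensional space of real solutions of $q(\partial)\phi=0$. Differentiation acts on this space with minimal polynomial $q$, so $\dot z'=G'z'$ with $\chi_{G'}=q$. Every coordinate of $\dot x-A'x$ belongs to the space. Hence $\dot x-A'x=B'z'$ for a real matrix $B'$. ∎

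**Proof of Theorem 3.2.** By Lemma 3.1, $\mathcal S=\bigcup_{q\in\mathcal Q}\mathcal S_q$, where

$$\mathcal S_q=\{A':q(\partial)(\dot x-A'x)=0\}=\{A':\dot y_q=A'y_q\}.$$

The second equality holds because $m_x(\partial)$ annihilates $\dot x-A'x$ for every $A'$. The minimal polynomial of $y_q$ is $m_x/g_q$, of degree $n_q$. This polynomial annihilates $\dot y_q-A'y_q$, so $A'\in\mathcal S_q$ if and only if

$$A'y_q^{(a)}(0)=y_q^{(a+1)}(0)\qquad(0\le a<n_q). \tag{5}$$

Suppose the vectors $y_q^{(a)}(0)$, $a<n_q$, are dependent. Then $\mathcal S_q$ is empty. Otherwise $y_q(t)=e^{A't}y_q(0)$, and the dependence would give a nonzero annihilating polynomial of degree less than $n_q$.

Suppose they are independent. Then (5) defines a nonempty affine space of dimension $d(d-n_q)$. If $n_q=d$, its only element is a companion matrix in this basis, with characteristic polynomial $m_x/g_q$.

Now $\chi_G(\partial)x=e^{At}\gamma$, so $\mathcal S_{\chi_G}=\{A':(A'-A)e^{At}\gamma\equiv0\}$. This equals $\{A\}$ exactly when **F1** holds. In that case $n_{\chi_G}=d$ and $\chi_A=m_x/g_{\chi_G}$.

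Assume **F1**. If $g_q=g_{\chi_G}$, then $\mathcal S_q=\{A\}$. If $g_q\ne g_{\chi_G}$ and $\mathcal S_q$ is nonempty, then it is either infinite or a single matrix with characteristic polynomial different from $\chi_A$. Thus $\mathcal S=\{A\}$ exactly when all these sets are empty, which is **F2**. ∎

**Proof of Corollary 3.3.** In part 1, **F2** is vacuous. For $\chi_G=s^p$ we have $\gamma=x^{(p)}(0)$, which is the vector in **B1**.

In part 2, (3) gives $g_q\mid m_u\mid g_{\chi_G}$. Under **F1**, every $g_q\ne g_{\chi_G}$ therefore has $n_q>d$, and **F2** follows.

In part 3, almost all $(x_0,A)$ satisfy $m_x=\chi_A\chi_G$, by (8) below. Then $n_{\chi_G}=d$, which gives **F1**. If $\deg g_q<p$, then $n_q>d$, and $q$ satisfies the requirement in **F2**.

It remains to exclude divisors $q\ne\chi_G$ of $\chi_A\chi_G$ in $\mathcal Q$. Such a divisor replaces some $a\ge1$ eigenvalues of $G$ by $a$ eigenvalues of $A$ with the same sum. The matrices $A$ that permit this form a closed set, which meets every line $\{A+cI:c\in\mathbb R\}$ in finitely many points. This set is null by Fubini's theorem. ∎

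### B.2 A description of the competing matrices

Let $\mathcal T$ be the set of the $r$ index pairs $(\mu,a)$ in (4), and let $\tilde B$ have columns $b_{\mu,a}$. Define

$$Ne_{\mu,a}=\mu e_{\mu,a}+e_{\mu,a-1},\qquad e_{\mu,0}=0,\qquad \zeta=\sum_\mu e_{\mu,r_\mu}.$$

Then $u(t)=\tilde Be^{Nt}\zeta$.

Let $\mathcal Z\subseteq\mathbb C^D$ consist of the matrices with $d$ distinct eigenvalues, none of them a root of $m_u$. Because $D$ has all self-loops, $\mathcal Z$ contains diagonal matrices. It is the complement of the zero set of a nonzero polynomial. It is therefore connected and contains almost all of $\mathbb R^D$.

A matrix $A\in\mathcal Z$ is block triangular with respect to the strongly connected components of $D$. Label the eigenvalues of each diagonal block by the nodes of that component, in any order. This gives $\lambda_1,\dots,\lambda_d$. Let $W$ have corresponding left eigenvectors $w_l$ as rows, and let $V=W^{-1}$ have columns $v_l$.

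No edge enters $\operatorname{an}(l)$ from outside, and $\lambda_l$ is an eigenvalue of the principal submatrix on that set. Extending a left eigenvector of this submatrix by zeros shows that

$$\operatorname{supp}w_l\subseteq\operatorname{an}(l). \tag{6}$$

Let $X$ be the $d\times r$ matrix with rows $w_l\tilde B(N-\lambda_lI)^{-1}$. Explicitly,

$$X_{l,(\mu,a)}=-\sum_{c=1}^a\frac{w_lb_{\mu,c}}{(\lambda_l-\mu)^{a-c+1}}. \tag{7}$$

The matrix $P=VX$ satisfies $PN-AP=\tilde B$. Hence

$$x(t)=e^{At}\xi+Pe^{Nt}\zeta,\qquad \xi=x_0-P\zeta.$$

For the rest of this subsection let $A\in\mathcal Z$ be real, and suppose $w_l\xi\ne0$ for every $l$. This holds for almost all $x_0$. Every $\lambda_l$ is then a root of $m_x$, and (3) gives

$$m_x=\chi_Am_u. \tag{8}$$

For a real matrix $H$, define

$$
R(H)=\{l:Hv_l\ne0\},\qquad
T(H)=\{(\mu,a):\text{columns }(\mu,1),\dots,(\mu,a)\text{ of }\tilde B-HP\text{ vanish}\}.
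$$

The competitor $A+H$ moves the modes in $R(H)$ into the latent input and removes those in $T(H)$ from it. Below, $W_R$ denotes the rows of $W$ indexed by $R$.

**Lemma B.1.** *Write $R=R(H)$ and $T=T(H)$.*

1. *The input $u'=\dot x-(A+H)x$ satisfies $\deg m_{u'}=r+|R|-|T|$. Moreover, $(\mu,a)\in T$ implies $(\bar\mu,a)\in T$.*
2. *There is a matrix $Y$ with $H=YW_R$ and $YX_{R,T}=\tilde B_{\cdot,T}$.*
3. *The matrix $X_{R,T}$ has full column rank. In particular, $|R|\ge|T|$.*

**Proof.** We have

$$u'(t)=-\sum_l e^{\lambda_lt}(w_l\xi)Hv_l+(\tilde B-HP)e^{Nt}\zeta.$$

The first term contributes the simple roots $\lambda_l$, $l\in R$, to $m_{u'}$. The second contributes $\mu$ with multiplicity $r_\mu-|\{a:(\mu,a)\in T\}|$. Since $m_u$ and $m_{u'}$ are real, part 1 follows.

For part 2, take $Y=HV_{\cdot,R}$ and use $H=HVW$ and $WP=X$.

For part 3, put $\Pi=[V_{\cdot,R^c}\ \ P_{\cdot,T}]$. Let $L$ be block diagonal, with blocks $\operatorname{diag}(\lambda_l)_{l\notin R}$ and $N_{T,T}$. The coordinates in $T$ span an $N$-invariant subspace, so $(A+H)\Pi=\Pi L$. Thus $\ker\Pi$ is $L$-invariant, and if it is nonzero it contains an eigenvector of $L$.

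Every eigenvector of $L$ is a multiple of a coordinate vector indexed by some $l\notin R$ or some $(\mu,1)\in T$. The corresponding columns of $\Pi$ are $v_l$ and $(\mu I-A)^{-1}b_{\mu,1}$, which are nonzero. Hence $\Pi$ is injective. After reordering rows,

$$W\Pi=\begin{bmatrix}I&X_{R^c,T}\\0&X_{R,T}\end{bmatrix},$$

so $X_{R,T}$ is injective too. ∎

When $\mathcal Q$ is unrestricted, Lemma 3.1 and part 1 give

$$A+H\in\mathcal S\iff H\in\mathbb R^E\ \text{ and }\ |R(H)|\le|T(H)|+k. \tag{9}$$

### B.3 The matching lemma

Let $\hat A$ be $A$ with its diagonal set to zero. For $i\in[d]$, form

$$M^i=\begin{bmatrix}W&X\\ \hat A_{i,\cdot}&-\tilde B_{i,\cdot}\end{bmatrix}.$$

Its rows are the *ordinary rows* $l\in[d]$ and a last row $*$. Its columns are indexed by $[d]\sqcup\mathcal T$. Define a bipartite graph on the rows and columns by the following rules.

- Row $l$ is adjacent to $j\in[d]$ if $j\in\operatorname{an}(l)$.
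- Row $l$ is adjacent to $(\mu,a)$ if $\operatorname{an}(l)$ meets $\operatorname{supp}b_{\mu,c}$ for some $c\le a$.
- Row $*$ is adjacent to $(\mu,a)$ if $(b_{\mu,a})_i\ne0$. It has no neighbour in $[d]$.

By (6) and (7), every entry at a non-adjacent position is zero, except possibly the entries $\hat A_{ij}$ in row $*$.

Say that $A\in\mathcal Z$ has the *matching property* if, for every $i$, each square submatrix of $M^i$ whose rows and columns admit a perfect matching is nonsingular. This does not depend on the scaling of the $w_l$. Nor does it depend on the labelling within a component, since the rows of one component have the same neighbours.

**Lemma B.2.** *For every latent input $u$, almost all $A\in\mathbb R^D$ have the matching property.*

**Proof.**

*Step 1: graphs whose only cycles are self-loops.* Suppose $D$ is such a graph, and order its nodes topologically. Treat the free entries of $A$ as indeterminates. Then $\lambda_l=A_{ll}$, and solving $w_lA=\lambda_lw_l$ with $(w_l)_l=1$ gives

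$$
(w_l)_j=\sum_{j=j_0\to\cdots\to j_m=l}\ \prod_{h=0}^{m-1}\frac{A_{j_{h+1}j_h}}{\lambda_l-\lambda_{j_h}}. \tag{10}
$$

The sum runs over directed paths without self-loops. Distinct paths ending at $l$ carry distinct monomials in the off-diagonal entries, so their terms cannot cancel.

Let $\mathbb K_l$ be the field generated over $\mathbb C$ by all free entries other than $\lambda_l$. We claim that the entries of row $l$ at adjacent columns are linearly independent over $\mathbb K_l$. Regard them as rational functions of $\lambda_l$, and consider a linear relation among them.

Fix $\mu$ such that some column $(\mu,a)$ is adjacent to $l$. Let $c_0$ be the least $c$ for which $\operatorname{supp}b_{\mu,c}$ meets $\operatorname{an}(l)$. By (10), $w_lb_{\mu,c}=0$ for $c<c_0$, while $w_lb_{\mu,c_0}$ has a finite nonzero value at $\lambda_l=\mu$. By (7), the entry in column $(\mu,a)$, $a\ge c_0$, has a pole of order exactly $a-c_0+1$ at $\mu$. These orders are distinct, and no other entry of the row has a pole at $\mu$. So all coefficients of the relation on columns in $\mathcal T$ vanish.

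Suppose some remaining coefficient is nonzero, and let $j\in\operatorname{an}(l)$ be the first such column in the topological order. If $j\ne l$, then (10) shows that $(w_l)_j$ has a pole at $\lambda_l=\lambda_j$ and that no later entry does. If $j=l$, the relation involves only the entry $1$. Both cases are impossible, which proves the claim.

We now show that a perfectly matched submatrix has a determinant that is a nonzero rational function, by induction on its number of ordinary rows. With no ordinary row, it is empty or a single nonzero entry of $-\tilde B$. Otherwise expand along its last ordinary row $l$. Neither the earlier rows nor row $*$ involve $\lambda_l$, so all cofactors lie in $\mathbb K_l$. The cofactor of the column matched to $l$ is nonzero by induction. By the claim, the determinant is nonzero.

*Step 2: removing cycles.* Let $D$ be general, and fix a perfectly matched submatrix. We find a subgraph $D'\subseteq D$ as in Step 1 for which the same rows and columns can still be perfectly matched.

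If row $*$ is present, keep its partner. For every other column $c$, choose a source node $s_c$ that witnesses adjacency to its matched row $l$. That is, take $s_c=j$ if $c=j\in[d]$, and take $s_c\in\operatorname{an}(l)\cap\bigcup_{a'\le a}\operatorname{supp}b_{\mu,a'}$ if $c=(\mu,a)$. Sources may coincide. Any ordinary row reachable from $s_c$ is adjacent to $c$.

Consider all bijections from these columns to the ordinary rows of the submatrix, together with directed paths from each $s_c$ to its assigned row. Paths may intersect and may have length zero. Choose a system of least total length.

Its union has no directed cycle. Indeed, the edge multiplicities form a nonnegative integer flow, with one unit of supply at each $s_c$ and one unit of demand at each row. If its support contained a cycle, subtracting one unit along the cycle would preserve supplies and demands. An integer flow decomposes into supply-to-demand paths and cycles [6], so we would obtain a shorter system. Let $D'$ be this union together with all self-loops.

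*Step 3: from specializations to almost all matrices.* On a small ball around any point of $\mathcal Z$, the labelled eigenvalues and left eigenvectors can be chosen holomorphically. The set $\mathcal B$ on which the matching property fails is thus locally the zero set of a holomorphic function $\Phi$, the product of all perfectly matched minors. By the identity theorem, the interior of $\mathcal B$ is closed in $\mathcal Z$. Since $\mathcal Z$ is connected, this interior is empty or all of $\mathcal Z$.

Take a ball around a diagonal matrix $A^0\in\mathcal Z$. Let $\lambda_l$ be the eigenvalue near $A^0_{ll}$, and normalize $(w_l)_l=1$. Fix a perfectly matched minor and choose $D'$ by Step 2. On the intersection of the ball with $\mathbb C^{D'}$, the eigenvectors are given by (10), so the minor is not identically zero by Step 1. This holds for each factor of $\Phi$. Hence $\Phi\not\equiv0$ on the ball, and $\mathcal B$ has empty interior.

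Near every real point of $\mathcal Z$, the set $\mathcal B$ is therefore the zero set of a nonzero holomorphic function. The real zeros of such a function form a null set. A countable cover finishes the proof. ∎

Call $(x_0,A)$ *regular* if:

- $A\in\mathcal Z$ has the matching property;
- $A_{ij}\ne0$ on every edge of $D$;
- $w_l\xi\ne0$ for every $l$.

Almost all pairs are regular. Regularity depends on $D$ and $u$, but not on $E$ or $p$. We assume it in Appendices B.4, B.5 and B.7, and use two consequences of Lemma B.1. For a real $H$, let $R,T,Y$ be as in that lemma and put $A'=A+H$.

**(a)** The columns in $T$ can be matched to distinct rows in $R$, because $X_{R,T}$ has a nonzero maximal minor.

**(b)** The row vector $M^i_{*,\cdot}+\sum_{l\in R}Y_{il}M^i_{l,\cdot}$ vanishes on $T$ and equals $A'_{ij}$ in each column $j\in[d]\setminus\{i\}$. If $A'\in\mathbb R^E$, it vanishes on $T\cup J_i$, since $i\notin J_i$.

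### B.4 Proof of Theorem 4.1

By Lemma 3.1, the fewest latent variables with which $A'=A+H$ produces $x$ is $\deg m_{u'}$. By Lemma B.1 this is at least $r$, with equality exactly when $|R|=|T|$. Equality holds for $H=0$. Together with (8), this proves part 1 and shows that $A\in\mathcal S_{\min}$.

For $A'\in\mathcal S_{\min}$, the matrix $X_{R,T}$ is square and invertible, and

$$H=\tilde B_{\cdot,T}X_{R,T}^{-1}W_R.$$

So $(R,T)$ determines $A'$. There are at most $\sum_a\binom da\binom ra=\binom{d+r}d$ such pairs, which proves part 2.

For part 3, suppose $A'\in\mathcal S_{\min}$ has $A'_{ij}=0$ with $i\ne j$. By (b), the square submatrix of $M^i$ with rows $R\cup\{*\}$ and columns $T\cup\{j\}$ is singular. By the matching property, it has no perfect matching. Every term of its Leibniz expansion that pairs $*$ with a column of $T$ therefore contains a zero entry. Its determinant is consequently $\pm A_{ij}\det X_{R,T}$. Hence $A_{ij}=0$, and $j\to i$ is not in $D$.

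Conversely, if $j\to i$ is not in $D$, then $A$ itself is an element of $\mathcal S_{\min}$ with a zero in that position. ∎

### B.5 Proof of Theorem 4.2

We first record a consequence of **K1**.

**(c)** Under **K1**, for every $i$, any set of at most $k$ ordinary rows can be matched into $J_i$.

Indeed, let $Z$ be a set of at most $k$ nodes. If $\operatorname{an}(Z)\subseteq J_i$, then $\kappa(i,Z)\ge|Z|$. Otherwise $\operatorname{an}(Z)$ contains a node $j$ with $j\to i$ in $E$, and $\kappa(i,Z)\ge\kappa(i,j)\ge k\ge|Z|$. Hall's theorem gives (c).

**Sufficiency.** Assume **K1** and **K2**, and let $A+H\in\mathcal S$. By (9), $|R|\le|T|+k$.

Suppose $T\ne\emptyset$. Then $T$ contains $(\mu,1)$ and $(\bar\mu,1)$ for some $\mu$. Use (a) to match $T$ into $R$. Let $U$ be the set of rows matched to these one or two columns. Since $C_{\bar\mu}=C_\mu$, we have $U\subseteq\operatorname{de}(C_\mu)$. By **K2**, there is $i\in C_\mu$ with $\kappa(i,U)\ge k+1$.

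At most $k$ rows of $R$ are unmatched. Match them into $J_i$ by (c). Some column of $\operatorname{an}(U)\cap J_i$ is still unused, and it is adjacent to some $l\in U$. Reassign $l$ to that column. This frees $(\mu,1)$ or $(\bar\mu,1)$, which is adjacent to $*$ because $i\in C_\mu$.

All of $R\cup\{*\}$ is now matched into $T\cup J_i$. By the matching property, these rows are linearly independent on those columns. This contradicts (b).

Thus $T=\emptyset$ and $|R|\le k$. By (c) and the matching property, $W_{R,J_i}$ has full row rank for every $i$. Since $Y_{i,\cdot}W_{R,J_i}=H_{i,J_i}=0$, we obtain $Y=0$ and $H=0$.

**Necessity.** Suppose $A$ has real spectrum, and choose $W$ real. The matrices with real spectrum contain a neighbourhood in $\mathbb R^D$ of any diagonal matrix with distinct entries, so they have positive measure. We construct a competitor in each of two cases.

*Case 1: **K1** fails at an edge $j\to i$.* Put $R=(\operatorname{an}(j)\cap J_i)\cup\{j\}$, so that $|R|\le k$. The identity is a perfect matching of $W_{R,R}$, which is therefore invertible. Choose a real row vector $y$ such that $yW_R$ equals $1$ at $j$ and $0$ on $R\setminus\{j\}$.

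By (6), $yW_R$ is supported in $\operatorname{an}(j)$, so it vanishes on all of $J_i$. The matrix $H=e_iyW_R$ lies in $\mathbb R^E$ and has $R(H)\subseteq R$. By (9),

$$A+cH\in\mathcal S\ \text{ for every }c\in\mathbb R,\qquad H_{ij}=1. \tag{11}$$

*Case 2: **K1** holds and **K2** fails at $(\mu,U)$.* Then $\kappa(i,U)\le k$ for every $i\in C_\mu$.

We first check that $|\operatorname{an}(U)|\ge k+|U|$. For $l\in U$, condition **K1** at the self-loop gives $|\operatorname{an}(l)\cap J_l|\ge k$. Since $l\notin J_l$, we get $|\operatorname{an}(l)|\ge k+1$. This settles the case $|U|=1$, and also the case $U=\{l,l'\}$ with $l'\notin\operatorname{an}(l)$. If instead $l'\in\operatorname{an}(l)$, then $l$ has a parent in $D$ other than itself. That parent also lies in $\operatorname{an}(l)\setminus J_l$, so $|\operatorname{an}(l)|\ge k+2$.

Choose $R_0\subseteq\operatorname{an}(U)\setminus U$ with $|R_0|=k$, and put

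$$R=U\cup R_0,\qquad T=\{(\mu,1),(\bar\mu,1)\}.$$

Then $|T|=|U|$, and each row in $U$ is adjacent to each column in $T$.

Fix $i\in C_\mu$. By (c), $R_0$ can be matched into $\operatorname{an}(U)\cap J_i$. This set has at most $k$ elements, so the matching covers it. The submatrix with rows $R$ and columns $T\cup(\operatorname{an}(U)\cap J_i)$ is thus square and perfectly matched, hence invertible. There is a unique row vector $y_i$ with

$$y_iX_{R,T}=\tilde B_{i,T},\qquad y_iW_{R,\,\operatorname{an}(U)\cap J_i}=0.$$

Complex conjugation preserves this system of equations, so $y_i$ is real. For $i\notin C_\mu$, put $y_i=0$. The same equations hold for these rows, because $\tilde B_{i,T}=0$.

Let $H$ have rows $y_iW_R$. They are supported in $\operatorname{an}(U)$, so $H\in\mathbb R^E$. Moreover, $HP_{\cdot,T}=\tilde B_{\cdot,T}\ne0$. Hence $H\ne0$ and $T\subseteq T(H)$. Finally,

$$|R(H)|\le|R|=|T|+k\le|T(H)|+k.$$

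By (9), $A+H\in\mathcal S$. ∎

### B.6 Proofs of Corollaries 4.3 and 4.4

Every nonempty $U\subseteq\operatorname{de}(C_\mu)$ has an ancestor $j\in C_\mu$, and then $\kappa(i,U)\ge\kappa(i,j)$. So **K2** holds at $\mu$ whenever

$$\text{for every }j\in C_\mu\text{ there is }i\in C_\mu\text{ with }\kappa(i,j)\ge k+1. \tag{12}$$

For real $\mu$, taking $U=\{j\}$ shows that (12) is equivalent to **K2** at $\mu$.

**Proof of Corollary 4.3.** In part 1, **K1** is automatic and (12) holds with $i=j$. In part 2, strong connectivity gives $\kappa(i,U)=d-\delta_i$ for every nonempty $U$, and Theorem 4.2 applies.

In part 3, let $A'\in\mathcal S$ have at most $\delta$ nonzero entries per row. The union $E'$ of its graph with $D$ has in-degrees at most $2\delta$. Regularity does not depend on the allowed graph, so part 2 applied to $E'$ gives $A'=A$ at every regular pair. ∎

**Proof of Corollary 4.4.** Apply (6) and Lemma B.2, with zero input, to $G^\top$, and consider the $1\times1$ minors. For almost all $G$, the eigenvalues $\mu_\ell$ are distinct, and the right eigenvector $f_\ell$ is supported exactly on the latent descendants of $\ell$.

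For almost all $B$ and $z_0$, the vector $Bf_\ell$ has support $C(\ell)$, and $z_0$ has a nonzero coefficient on each $f_\ell$. Hence $r=p$, $k=0$ and $C_{\mu_\ell}=C(\ell)$.

Condition **K1** is now automatic, and the stated condition is (12). It implies **K2**. If it fails, **K2** fails whenever the spectrum of $G$ is real, which happens on a nonempty open set.

Theorem 4.2 and Fubini's theorem finish the proof, provided the identifiable parameters form a measurable set. Two trajectories agree exactly when their derivatives of orders less than $2(d+p)$ agree at zero, and these derivatives are polynomial in the parameters. The set is therefore semialgebraic, by the Tarski–Seidenberg theorem. ∎

### B.7 Proof of Theorem 4.5

Part 2 is (11). For part 1, suppose that $A+H\in\mathcal S$ and $H_{ij}\ne0$. Since $H=YW_R$, (6) gives a row $l\in R$ with $Y_{il}\ne0$ and $j\in\operatorname{an}(l)$.

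Restrict $M^i$ to the rows $R\cup\{*\}$ and the columns $T\cup J_i$. All non-adjacent entries are now zero, since $\hat A_{i,J_i}=0$. Together with the matching property, this shows that a set of these rows is independent if and only if it can be matched.

By (b), row $l$ is a linear combination of the others, so it belongs to a minimal dependent set $Z$. Every proper subset of $Z$ can be matched, but $Z$ cannot. By Hall's theorem, $Z$ has at most $|Z|-1$ neighbours.

On the other hand, the matching in (a) leaves at most $k$ rows of $R$ unmatched, by (9). Thus $Z$ has at least $|Z|-1-k$ neighbours in $T$. Row $l$ alone has at least $\kappa(i,j)\ge k+1$ neighbours in $J_i$. Altogether $Z$ has at least $|Z|$ neighbours, a contradiction. ∎

### B.8 Proof of Theorem 4.6

Write $x_j=x(t_j;\eta)$ and $x'_j=x(t_j;\eta')$ for all $j\ge1$, and let $\tau$ be the forward shift on sequences. For $f(s)=\prod_a(s-\alpha_a)$, put $f^\Delta(s)=\prod_a(s-e^{\alpha_a\Delta})$. If $f(\partial)$ annihilates a function, then $f^\Delta(\tau)$ annihilates its samples.

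Let $q=\chi_{G'}$. By block triangularity, there is a matrix $\Gamma$ such that

$$x'_{j+1}=e^{\Delta A'}x'_j+\Gamma z'_j,\qquad z'_{j+1}=e^{\Delta G'}z'_j.$$

So the operator $\mathcal L=q^\Delta(\tau)(\tau-e^{\Delta A'})$, which is monic of order $p+1$, annihilates $(x'_j)$.

Let $(\varepsilon_j)$ be the result of applying $\mathcal L$ to $(x_j)$. The agreement of the samples gives $\varepsilon_j=0$ for $j\le n-p-1$, and in particular for $j\le n_q$.

Put $h=m_x/g_q$. Since $m_x\mid hq$, we have $h^\Delta(\tau)\varepsilon=0$. This is a monic recurrence of order $n_q$, so $\varepsilon=0$. Both sampled trajectories are therefore annihilated by $\mathcal L$. They share their first $p+1$ terms, so $x_j=x'_j$ for all $j\ge1$.

The difference of the two trajectories is an exponential polynomial whose exponents $\lambda$ lie in the open strip. For distinct exponents, the numbers $e^{\lambda\Delta}$ are distinct and nonzero. The sequences $(j^ae^{\lambda\Delta j})_{j\ge1}$ are then linearly independent, so the difference vanishes identically.

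Finally, (3) gives $n_q\le d+r\le d+p$ for every $q$, and $n_{\chi_G}\le d$. These bounds yield the two stated sample sizes. ∎
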